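\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}(c)}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ob}{\operatorname{ob}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Overparameterization delays the topological obstruction\\ in neural networks by one dimension per neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sufficiently wide neural networks are known to have connected sublevel sets, but little is known about the rest of the topology of these sets.
We prove that, for any depth, any continuous activation and any $N$ samples, a network with hidden widths at least $l$ creates no topology below degree $l-N$: in these degrees, each strict sublevel set has the homotopy groups of the corresponding set of predictions.
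For the usual activations with biases, one wide layer is enough, under conditions on the other widths that do not involve $N$.
For shallow ReLU networks we obtain, in a similar range, the Betti numbers of the sublevel sets inside the invariant sets of gradient flow.
The range is optimal.
We then show that width only postpones the obstruction: whenever the labels take both signs, the interpolating parameters of a shallow bias-free ReLU network form a non-contractible set at every width.
Finally, we show that the worst case is almost attained by random data.
For Gaussian inputs in $\R^d$, random labels and $d\ll N\ll d^{3/2}$, an interpolating network with two negative output weights needs $(N/d)^3$ neurons, up to logarithmic factors.
The global minima are disconnected at that width, which is nearly linear in $N$ when $N$ approaches $d^{3/2}$.
\end{abstract}

\section{Introduction}
A gradient flow trajectory is subject to two global constraints.
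It cannot leave the sublevel set of the loss in which it starts, and it must respect the conservation laws of the architecture.
Nurisso, Leroy and Vaccarino \cite{nlv} studied the second constraint for shallow ReLU networks.
They computed all the Betti numbers of the \emph{invariant set} defined by the conservation laws, and showed that it is disconnected when some output weights are unable to change sign.

The invariant set does not depend on the data, so its topology does not tell us where the good parameters are or how they are arranged.
For this we need the topology of the sublevel sets.
Here the classical results stop in degree zero: with $N$ samples, $N$ neurons rule out spurious valleys \cite{venturi}, and $N+1$ neurons make the sublevel sets connected \cite{nguyen21}.
They do not say whether two low-loss paths with the same endpoints can be deformed into each other, or whether a very wide network has contractible sublevel sets, as a convex problem does.

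We show that $N$ and $N+1$ are the first two terms of an infinite sequence of thresholds.
Each further neuron removes the holes of one more dimension.
For shallow ReLU networks the process never ends, and the reason is the same as in \cite{nlv}: the signs of the output weights.

\paragraph{Main contributions.}
\begin{enumerate}
\item For any depth, continuous activation and convex loss, hidden widths $N+k+1$ make all nonempty strict sublevel sets $k$-connected. We also treat non-convex losses and networks with a single wide layer (Theorem~\ref{thm:main}). The threshold is optimal for every $k$ (Proposition~\ref{prop:sharp}).
\item If $l_+$ neurons have positive balance, the sublevel sets inside an invariant set have the Betti numbers computed in \cite{nlv} in all degrees below $l_+-N$ (Theorem~\ref{thm:inv}).
\item If $p$ positive and $q$ negative ReLU neurons are just enough to fit the data, then at every width $l\ge p+q$ the solutions contain an essential sphere of dimension $l-p-q$ (Theorem~\ref{thm:persist}).
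\item For random data we determine, up to logarithms, how many positive neurons are needed when $q=2$ (Theorem~\ref{thm:cubic}). It follows that mode connectivity can fail on typical data at width of order $N/\log^4N$, although $O(N/d)$ neurons suffice to interpolate.
\end{enumerate}

\section{Related work}
The analysis of \cite{nlv} was extended to general feedforward graphs in \cite{nlpv,lnv}.
These works describe the invariant set itself, independently of the loss.

The topology of sublevel sets was first studied by Freeman and Bruna \cite{freeman}; see \cite{baturin} for recent bounds on barrier heights.
Venturi, Bandeira and Bruna \cite{venturi} exclude spurious valleys at width $N$.
The closest work is that of Nguyen \cite{nguyen19,nguyen21}.
He proves connectedness when the first layer has $N+1$ neurons, the later widths decrease strictly, and the activation is a suitable bijection of $\R$.
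He also shows, using $N$ outputs, that $N$ neurons are not enough.
Kim, Mishkin and Pilanci \cite{kim} prove connectedness at width $N+1$ for shallow ReLU networks with weight decay.
We borrow from these works the idea of moving a redundant neuron.
The difficulty in higher degrees is to do so continuously over a family of networks in which the set of redundant neurons keeps changing.

Higher-dimensional low-loss structures have been observed experimentally \cite{fort,benton}, and \cite{bucarelli} bounds the sum of the Betti numbers of sublevel sets for Pfaffian activations.
We know of no earlier theorem on the vanishing of their higher homotopy groups for nonlinear networks.
Our spheres are built by splitting neurons, as in \cite{fukumizu,simsek}, and are copies of the complexes $\mathrm{Hom}(K_2,K_n)$ of \cite{babson}.

Kuditipudi et al.\ \cite{kuditipudi} design, for each width, a dataset with disconnected global minima.
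For generic data, the known results suggest that the landscape is favorable once the parameters outnumber the samples: $O(N/d)$ neurons interpolate \cite{baum,belm}, and most activation patterns have no bad differentiable local minimum \cite{karhadkar}.
Section~\ref{sec:random} shows that counting parameters does not predict connectedness.

\section{Setup and preliminaries}
\subsection{Networks and sublevel sets}
Fix inputs $x_1,\dots,x_N\in\R^d$, the rows of a matrix $X$.
We consider fully connected networks, with or without biases, with a continuous activation $\sigma$, hidden widths $l_1,\dots,l_h$, and a linear output layer of width $l_{h+1}=e$.
Let $\Theta$ be the parameter space and let $\Phi(\theta)\in\R^{N\times e}$ be the matrix of predictions.

The vectors computed on $X$ by scalar networks with $h$ hidden layers of \emph{arbitrary} widths form a subspace $V\subseteq\R^N$, since networks can be run in parallel.
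We regard $\Phi$ as a map to $\Y=V^e\subseteq\R^{N\times e}$.
With biases, distinct inputs and non-polynomial $\sigma$, one has $V=\R^N$ \cite[Theorem 5.1]{pinkus}.

The loss is $L=\ell\circ\Phi$, with $\ell$ continuous.
A strict sublevel set $\{L<\alpha\}$ has the form $\Phi^{-1}(C)$ with $C$ open in $\Y$, and $C$ is convex if $\ell$ is.
The \emph{interpolation set} of labels $y\in\Y$ is $\Phi^{-1}(y)$.

\subsection{Shallow ReLU networks and invariant sets}
By a \emph{shallow ReLU network} we mean the bias-free model of \cite{nlv},
\[
f(x;\theta)=\sum_{k=1}^l a_k\,\sigma(w_k\cdot x),\qquad \sigma(t)=t^+=\max\{t,0\},\quad w_k\in\R^d,\ a_k\in\R^e,
\]
with $d\ge2$. We write $t^-=(-t)^+$.
Gradient flow conserves the balances $c_k=|w_k|^2-|a_k|^2$, and $\Hc$ denotes the set of parameters with balances $c$.
If $l_+$ and $l_-$ count the positive and negative entries of $c$, then by \cite[Theorem 1]{nlv} the Poincar\'e polynomial of $\Hc$ is
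\begin{equation}\label{eq:poincare}
(1+x^{d-1})^{l_+}(1+x^{e-1})^{l_-}.
\end{equation}
When $e=1$, a neuron with $c_k<0$ is called \emph{pathological}: the sign of $a_k$ is fixed during training.
We call $w_k/|w_k|$ the \emph{direction} of a neuron and $|w_k|a_k$ its \emph{coefficient}.
If $c_k>0$, these two coordinates identify the quadric $|w_k|^2-|a_k|^2=c_k$ with $S^{d-1}\times\R^e$.

\subsection{Measuring obstructions}
A nonempty space is \emph{$k$-connected} if every sphere of dimension at most $k$ in it can be contracted.
A map is \emph{$n$-connected} if, for all base points, it induces bijections on the homotopy groups $\pi_k$ for $k<n$ and a surjection on $\pi_n$.
Appendix~\ref{app:primer} collects the facts we use.

\begin{definition}[Obstruction degree]
The obstruction degree $\ob(S)$ of a nonempty space $S$ is the least $k$ such that $S$ is not $k$-connected.
\end{definition}
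Thus $\ob(S)=0$ means that $S$ is not path-connected, while a convex set has $\ob(S)=\infty$.

\section{Topology of the sublevel sets}
Our main result says that, in low degrees, passing from predictions to parameters changes nothing.

\begin{theorem}\label{thm:main}
Let $n\ge0$, and assume one of the following.
\begin{enumerate}
\item[(a)] Every hidden layer has at least $N+n$ neurons.
\item[(b)] The network has biases, the inputs are distinct, and $\sigma$ is the ReLU or is injective and non-polynomial. For some $j\le h$,
\[
l_i\ge n+1\ \ (i<j),\qquad l_j\ge N+n,\qquad l_i\ge l_{i+1}+n\ \ (j<i\le h).
\]
\end{enumerate}
Then the map $\Phi\colon\Phi^{-1}(C)\to C$ is $n$-connected for every open set $C\subseteq\Y$.
\end{theorem}
The proof is in Appendix~\ref{proof:main}.
Case (a) makes no assumption on the data, and only needs $\sigma$ to be continuous.
Case (b) covers ReLU, leaky ReLU, softplus, sigmoid and $\tanh$, with the wide layer in any position.

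\begin{corollary}\label{cor:convex}
Under the same assumptions, if $\ell$ is convex, then for every $\alpha>\inf_\Y\ell$ the set $\{L<\alpha\}$ is nonempty and $\ob(\{L<\alpha\})\ge n$.
\end{corollary}
\begin{proof}
The set $C=\{\ell<\alpha\}\cap\Y$ is nonempty and convex, hence contractible.
\end{proof}
For $n=1$ and $j=1$, case (b) gives Nguyen's connectedness theorem for strict sublevel sets, now including the ReLU.
For $n=2$, any two low-loss paths between two solutions can be deformed into each other at low loss.
In general, every low-loss map on the boundary of an $n$-simplex extends to the whole simplex.

\paragraph{Adding the conservation laws.}
We now impose both constraints on a trajectory at once.

\begin{theorem}\label{thm:inv}
Consider a shallow ReLU network, balances $c$ with $l_+\ge N$, and a nonempty convex open set $C\subseteq\Y$.
The inclusion $\Phi^{-1}(C)\cap\Hc\hookrightarrow\Hc$ is $(l_+-N)$-connected.
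In particular, for $k<l_+-N$, the $k$-th Betti number of $\Phi^{-1}(C)\cap\Hc$ is the coefficient of $x^k$ in \eqref{eq:poincare}.
\end{theorem}
This is proved in Appendix~\ref{proof:inv}.
For a convex loss, $e=1$ and $l_+>N$, each of the $2^{l_-}$ components of $\Hc$ therefore contains exactly one component of every nonempty strict sublevel set.
The condition involves the number of neurons that can change sign and not their proportion, in line with the experiments of \cite{nlv}.

\begin{corollary}\label{cor:minima}
Let $\sigma$ be semialgebraic, for instance the ReLU.
Theorems~\ref{thm:main} and~\ref{thm:inv} also hold for $C=\{y\}$, for almost every $y\in\Y$.
\end{corollary}
\begin{proof}
By Hardt's theorem \cite{hardt}, $\Y$ is a finite union of semialgebraic sets over each of which $\Phi$ is a trivial fibration.
Almost every $y$ is interior to one of them.
Then $\Phi^{-1}(y)$ is a deformation retract of the preimage of a small ball around $y$.
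The same applies to the restriction of $\Phi$ to $\Hc$.
\end{proof}

The range of degrees cannot be improved.
The next result, proved in Appendix~\ref{proof:sharp}, extends the determinant argument of \cite{nguyen21} from $l=N$ to all widths.

\begin{proposition}\label{prop:sharp}
Consider a bias-free network with one hidden layer of width $l\ge N$, with $V=\R^N$ and $e=N\ge2$.
If $C$ is a nonempty convex open set of invertible matrices, then $\ob(\Phi^{-1}(C))=l-N$.
\end{proposition}

\section{Taking signs into account}
One might hope that scalar-output networks behave better, and that their solution sets become contractible at some large width.
We show that they do not.
In this section and the next, the network is a shallow ReLU network with $e=1$.

\begin{definition}[Corner]
Let $C\subseteq\R^N$.
A pair $(p,q)$ is \emph{feasible} if $\sum_{k\le p}\sigma(Xw_k)-\sum_{k\le q}\sigma(Xw'_k)\in C$ for some vectors $w_k,w'_k\in\R^d$, possibly zero.
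A feasible pair is a \emph{corner} if neither $(p-1,q)$ nor $(p,q-1)$ is feasible.
\end{definition}
When all neurons are pathological, the pairs $(p,q)$ with $p+q=l$ index the effective components of \cite{nlv}, and the feasible pairs are those whose component contains a solution.
The next theorem shows that corners matter even when every neuron is free to change sign.

\begin{theorem}\label{thm:persist}
Let $M$ be $\Theta$, or an invariant set $\Hc$ with all $c_k>0$.
Let $(p,q)$ be a corner of $C$ with $p,q\ge1$, and let $k=l-p-q\ge0$.
Then the kernel of the map of reduced homology groups
\[
\widetilde H_k(\Phi^{-1}(C)\cap M)\longrightarrow\widetilde H_k(M)
\]
has rank at least $\dfrac{(l-2)!}{(p-1)!\,(q-1)!\,k!}$.
In particular, $\ob(\Phi^{-1}(C))\le l-p-q$.
\end{theorem}
The proof is in Appendix~\ref{proof:persist}.
At width $p+q$, a positive and a negative neuron cannot trade places.
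With one more neuron they can, in two ways that together form a non-contractible loop.
With two more neurons one finds an essential $2$-sphere, and so on.

\begin{corollary}\label{cor:never}
If $y$ has entries of both signs, then $\Phi^{-1}(y)$ is not contractible at any width.
Moreover, for every $N\ge4$ there are inputs and an open set of labels for which $\ob(\Phi^{-1}(y))\le l-N+2$ at all widths $l\ge N$.
\end{corollary}
\begin{proof}
If $\Phi^{-1}(y)\ne\emptyset$, there is a corner with $p+q\le l$, and $p,q\ge1$ because $y$ takes both signs.
For the second claim take $x_i=(i,1,0,\dots,0)$, so that $V=\R^N$, and take $y$ near $((-1)^i)_i$.
The $N-2$ second differences of $y$ alternate in sign.
Those of $\sigma(Xw)$ are nonnegative and supported on at most two consecutive indices.
Each second difference thus needs its own neuron, and $p+q\ge N-2$.
\end{proof}

For linearly independent inputs, the sphere of Theorem~\ref{thm:persist} accounts for all the topology (Appendix~\ref{proof:sphere}).

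\begin{proposition}\label{prop:sphere}
If the inputs are linearly independent, $y$ has entries of both signs and $l\ge2$, then $\Phi^{-1}(y)$ is homotopy equivalent to $S^{l-2}$.
\end{proposition}

\section{Random data}\label{sec:random}
For almost all labels of both signs, the obstruction degree lies between $l-N$ and $l-2$.
To see where typical data fall, we look for a corner with $p+q$ large.
We find one by making negative neurons scarce.

\begin{theorem}\label{thm:cubic}
There are absolute constants $\kappa,K>0$ with the following property.
Let $x_i\sim\mathcal N(0,I_d)$ and $y_i\sim\mathcal N(0,1)$ be independent, and let $Kd\log^2d\le N\le d^2$.
With probability tending to $1$ as $d\to\infty$:
\begin{enumerate}
\item[(a)] Every network with $y_if(x_i)>0$ for all $i$ has at least two negative coefficients. If it has exactly two, then it has at least $\kappa(N/d)^3/\log^2d$ positive ones.
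\item[(b)] If $N\le\kappa d^{3/2}/\log d$, then every vector of $\R^N$ is computed by a network with at most two negative and at most $K(N/d)^3\log^2d$ positive coefficients.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{proof:cubic}.
The two negative neurons must point in almost opposite directions.
The negatively labeled samples near their common hyperplane then force the useful positive neurons to stay within an angle of about $d/N$ of that axis.
Such a neuron can correct only about $d\,(d/N)^2$ samples, instead of $d$.

This quantifies the obstruction of \cite{nlv}.
If all but two neurons are pathological with positive output weight, gradient flow cannot reach zero training error below the width in (a).
By Carath\'eodory's theorem, $N$ positive neurons compute on $X$ whatever more of them can.
Hence, once $N$ exceeds a constant times $d^{3/2}\log d$, no width is enough.
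The next corollary holds regardless of the initialization and of the optimizer.

\begin{corollary}\label{cor:random}
Suppose that $Kd\log^2d\le N\le\kappa d^{3/2}/\log d$.
With probability tending to $1$ there is a width $s$, with
\[
\kappa\,(N/d)^3/\log^2d\ \le\ s-2\ \le\ K(N/d)^3\log^2d,
\]
at which $\Phi^{-1}(y)$ is disconnected, even modulo rescalings and permutations of the neurons.
At every width $l\ge s$,
\[
l-N\ \le\ \ob(\Phi^{-1}(y))\ \le\ l-s .
\]
For $N=\lfloor\kappa d^{3/2}/\log d\rfloor$, one has $s=\Omega(N/\log^4N)$.
\end{corollary}
\begin{proof}
Let $p$ be least such that $(p,2)$ is feasible for $\{y\}$, and put $s=p+2$.
By Theorem~\ref{thm:cubic}, $(p,2)$ is a corner of the stated size and $V=\R^N$.
Corollary~\ref{cor:minima} and Theorem~\ref{thm:persist} give the bounds on $\ob$.

At width $s$, the solutions with $p$ positive and two negative coefficients form an open subset of $\Phi^{-1}(y)$ that is invariant under the symmetries.
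It is also closed, since $(p,2)$ is a corner.
It remains to find another solution, which we do as in \cite{baum,belm}.
For a group of at most $d-1$ samples, choose $u$ orthogonal to these samples and to no others.
For large $t$, the function $\sigma((tu+v)\cdot x)+\sigma((tu-v)\cdot x)-\sigma(2tu\cdot x)$ equals $|v\cdot x|$ on the group and vanishes on the other samples.
Fitting $y^+$ and $y^-$ in this way uses $6\lceil N/(d-1)\rceil<s$ neurons.
\end{proof}

\section{Conclusions}
The connectedness of sublevel sets at width $N+1$ is the first case of a statement about all homotopy groups: at width $l$, the parameterization adds no topology below degree $l-N$.
For shallow ReLU networks and convex losses, the only obstructions below degree $l_+-N$ are therefore those imposed by the conservation laws.
Above this range the signs of the output weights create spheres that no amount of width removes.
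On random data, these spheres can appear almost as early as the general theorem allows.

\section{Limitations}
Our results describe the sets in which training takes place, and do not imply that gradient flow converges.
Theorems~\ref{thm:main} and~\ref{thm:inv} cover every strict sublevel set, but the interpolation set only for almost all labels.
They do not cover weight decay, and our deformations need not keep the weights small.

The results of Sections 5 and~\ref{sec:random} concern shallow networks without biases, and the proof of Theorem~\ref{thm:cubic} relies on the absence of biases.
Corollary~\ref{cor:random} gives disconnection at one data-dependent width, not at all smaller widths.
It matches the general bound, up to logarithms, only when $N$ is close to $d^{3/2}$.
We do not determine the obstruction degree of random data in the other regimes with $N>d$.

\appendix

\section{Primer on topology}\label{app:primer}
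We use the following standard facts; see \cite{dieck}.

\paragraph{Connected maps.}
An inclusion $A\subseteq B$ is $n$-connected if and only if, for $k\le n$, every map of pairs $(D^k,\partial D^k)\to(B,A)$ is homotopic, through maps of pairs, to a map into $A$.
Composites of $n$-connected maps are $n$-connected.
An $n$-connected map induces isomorphisms on $H_k$ for $k<n$.
In particular, a $k$-connected space has $\widetilde H_k=0$.

\paragraph{General position.}
Let $B$ be open in a Euclidean space, and let $Z\subseteq B$ be closed and a finite union of submanifolds of codimension greater than $n$.
Then $B\setminus Z\hookrightarrow B$ is $n$-connected.

\paragraph{Gluing.}
Say that $\Psi$ is $n$-connected \emph{over} $C$ if $\Psi^{-1}(C)\to C$ is $n$-connected.
If this holds over two open sets and over their intersection, it holds over their union \cite[Section 6.7]{dieck}.
Suppose that it holds over the members of a basis that is closed under finite intersections.
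It then holds over their finite unions by induction, and over all open sets by compactness of spheres and discs.
In that case we call $\Psi$ \emph{$n$-regular}.
Composites of $n$-regular maps are $n$-regular.
So is $\Psi\times\mathrm{id}$, as the basis of open boxes shows.

\section{Extra lemmas}
\begin{lemma}\label{lem:convex}
Let $B$ be metrizable, and let $S\subseteq B\times\R^r$ be open with convex fibers over $B$.
The projection of $S$ onto its image is a homotopy equivalence.
\end{lemma}
\begin{proof}
There are constant local sections, and a partition of unity combines them into a global section.
Straight lines in the fibers retract $S$ onto it.
\end{proof}

The next lemma is the core of the argument.
General position cannot be used to prove it, because ReLU features can be linearly dependent on open sets of parameters.
We use a colored cover instead, a classical device of dimension theory \cite{ostrand}, and assign one redundant neuron to each color.

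\begin{lemma}\label{lem:key}
Let $P$ be a space, let $W$ be a Euclidean space or a sphere of positive dimension, and let $F\colon P\times W\to\R^N$ be continuous.
For $p\in P$, let $\U_p$ be a family of subspaces of $\R^N$ such that:
\begin{enumerate}
\item[(i)] a subspace containing a member of $\U_p$ is in $\U_p$;
\item[(ii)] for each $r\ge0$, the set of $(p,v_1,\dots,v_r)$ with $\spn(v_1,\dots,v_r)\in\U_p$ is open;
\item[(iii)] $\spn F(p,W)\in\U_p$.
\end{enumerate}
For $m\ge N$, let $G$ be the set of $(p,w_1,\dots,w_m)$ with $\spn_jF(p,w_j)\in\U_p$.
Then $G\hookrightarrow P\times W^m$ is $(m-N)$-connected.
\end{lemma}
\begin{proof}
Let $D$ be a disc of dimension $k\le m-N$, and let $t\mapsto(p(t),w_1(t),\dots,w_m(t))$ be a map on $D$ that sends $\partial D$ into $G$.
Call $t$ \emph{bad} if its image is not in $G$.
The bad points form a compact set disjoint from $\partial D$.
We remove them without changing $p$ or the boundary values.

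\emph{Step 1: the worst points.}
Put $\varphi_j(t)=F(p(t),w_j(t))$ and $r_j(t)=\dim\spn(\varphi_1(t),\dots,\varphi_j(t))$.
Call $r(t)=(r_1(t),\dots,r_m(t))$ the \emph{profile} of $t$.
Let $\rho$ be the lexicographically smallest profile of a bad point, and let $A$ be the set of bad points with profile $\rho$.
Each $r_j$ is lower semicontinuous, so $A$ is compact.
There are finitely many profiles.
It therefore suffices to deform the map so that all bad points have profile lexicographically larger than $\rho$.

Let $I=\{j:\rho_j>\rho_{j-1}\}$, where $\rho_0=0$, and let $J$ be its complement.
Since $\R^N\in\U_p$, we have $|I|\le N-1$.
So we can choose distinct indices $j_0,\dots,j_k\in J$.

Let $U$ be a compact neighborhood of $A$, disjoint from $\partial D$, on which the vectors $\varphi_i$, $i\in I$, are independent.
Write $V_I(t)$ for their span, and define open subsets of $U$ by
\begin{align*}
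O_*&=\{t:V_I(t)\in\U_{p(t)}\},\\
O_j&=\{t:\varphi_j(t)\notin\spn(\varphi_i(t):i\in I,\ i<j)\}&&(j\in J),\\
E_w&=\{t:F(p(t),w)\notin V_I(t)\}&&(w\in W).
\end{align*}
On $U$ we have $r(t)\ge\rho$ in each coordinate, with equality exactly when $t$ lies in no $O_j$.
In that case $t$ is bad unless $t\in O_*$.
Hence $O_*$ and the $O_j$ cover $U\setminus A$.
We will move only $w_{j_0},\dots,w_{j_k}$, and only in the interior of $U$, so that afterwards these sets cover all of $U$.
This will finish the proof.

\emph{Step 2: a colored cover.}
Choose an open set $U_0\supseteq A$ whose closure lies in the interior of $U$.
Cover $U\setminus U_0$ by compact sets $T_*\subseteq O_*$ and $T_j\subseteq O_j$.
By (i) and (iii), $O_*$ and the $E_w$ cover $U$.

Triangulate $D$ and take the barycentric subdivision.
Give a vertex $v$ the color $i\in\{0,\dots,k\}$ if it is the barycenter of an $i$-simplex, and let $\lambda_v$ be its barycentric coordinate.
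The sets $\{\lambda_v>0\}$ of a given color are disjoint, and every $t$ has $\lambda_v(t)\ge1/(k+1)$ for some $v$.
Take the triangulation so fine that every closed star meeting $U_0$
\begin{enumerate}
\item[(1)] lies in the interior of $U$;
\item[(2)] lies in $O_*$ or in some $E_w$;
\item[(3)] lies in $O_j$ if it meets $T_j$;
\item[(4)] is mapped by each $w_j$ into an open hemisphere, if $W$ is a sphere.
\end{enumerate}

\emph{Step 3: the deformation.}
Call a vertex $v$ of color $i$ \emph{active} if its closed star meets $U_0$ and lies in neither $O_*$ nor $O_{j_i}$.
By (2), this star lies in $E_{w_v}$ for some $w_v\in W$.
By (4) and the connectedness of $W$, there is a homotopy $\gamma_v(t,s)$ on the star from $w_{j_i}(t)$ to the constant $w_v$.
For all active $v$ simultaneously, replace $w_{j_i}(t)$ on $\{\lambda_v>0\}$ by
\[
\gamma_v\big(t,\ s\min\{1,(k+1)\lambda_v(t)\}\big),\qquad 0\le s\le1 .
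\]
This is a well-defined homotopy, because different colors move different neurons and the supports of one color are disjoint.
It does not change $V_I$ or $O_*$.

Consider the map at $s=1$.
If $t\in T_j$, then $w_j(t)$ has not moved, by (3), so $t$ is still in $O_j$.
If $t\in U_0$, choose $v$ with $\lambda_v(t)\ge1/(k+1)$, and let $i$ be its color.
If $v$ is active, then now $\varphi_{j_i}(t)=F(p(t),w_v)\notin V_I(t)$, so $t\in O_{j_i}$.
If $v$ is not active, then $t$ was in $O_*$ or $O_{j_i}$, and $w_{j_i}(t)$ has not moved.
So $U$ is covered.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $\sigma$ be the ReLU or a continuous injection, and let $m\ge m'+n$.
The layer map
\[
\Psi\colon\R^{N\times m}\times\R^{m'\times m}\times\R^{m'}\to\R^{N\times m'},\qquad \Psi(Z,A,b)=\sigma(Z)A^\top+\mathbf 1b^\top,
\]
is $n$-regular.
\end{lemma}
\begin{proof}
Let $C$ be nonempty, convex and open.
We must show that $\Psi^{-1}(C)$ is nonempty and $(n-1)$-connected.
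Let $S=\{(H,A,b):HA^\top+\mathbf 1b^\top\in C\}$, and let $S_1\subseteq S$ be the subset where all entries of $H$ lie in the interval $\sigma(\R)$.
For injective $\sigma$, $\Psi^{-1}(C)$ is homeomorphic to $S_1$.
For the ReLU, it retracts onto $S_1$ along the segments from $Z$ to $\sigma(Z)$.

Let $H_0$ have all entries equal to an interior point $h_0$ of $\sigma(\R)$.
For $\mu\ge1$, the map
\[
(H,A,b)\mapsto\big(H_0+(H-H_0)/\mu,\ \mu A,\ b-(\mu-1)h_0A\mathbf 1\big)
\]
preserves $HA^\top+\mathbf 1b^\top$ and sends $S_1$ into itself.
It sends any compact subset of $S$ into $S_1$ once $\mu$ is large.
So $S_1\hookrightarrow S$ is $n$-connected for all $n$.

The matrices $A$ of rank less than $m'$ have codimension $m-m'+1>n$.
By general position, the subset $S_2\subseteq S$ where $A$ has full rank is included by an $n$-connected map, and the space of full-rank matrices is $(n-1)$-connected.
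By Lemma~\ref{lem:convex}, $S_2$ is homotopy equivalent to that space.
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}
\begin{proof}
We must show that $\Phi\colon\Theta\to\Y$ is $n$-regular.
By gluing, we may assume that $C$ is nonempty and convex.
Put $C'=C+\Y^\perp$, which is convex and open in $\R^{N\times e}$.

\emph{Case (a).}
For $0\le i\le h$, let $\U^i$ be the following family of subspaces of $\R^N$.
A subspace belongs to $\U^i$ if some network with $h-i$ hidden layers of arbitrary widths, applied to a matrix whose columns span the subspace, has its output in $C'$.
The first layer of such a network only forms linear combinations of the columns.
So the definition does not depend on the matrix, and (i) of Lemma~\ref{lem:key} holds.
Condition (ii) holds by continuity.

Let $G_i$ be the set of parameters of the first $i$ layers for which the features of layer $i$ span a member of $\U^i$.
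Since $C\neq\emptyset$, $G_0$ is a point.
Moreover $G_i\subseteq G_{i-1}\times W^{l_i}$, where $W$ is the Euclidean space of incoming parameters of one neuron.
Let $F(p,w)\in\R^N$ be the feature of that neuron.
For $p\in G_{i-1}$, finitely many such features span a member of $\U^i$, which gives (iii).
By Lemma~\ref{lem:key}, and because $W^{l_i}$ is contractible, the projection $G_i\to G_{i-1}$ is $(l_i-N)$-connected.

The map $\Phi$ is linear in the output layer, so $\Phi^{-1}(C)\to G_h$ is a homotopy equivalence by Lemma~\ref{lem:convex}.
Composing, the map from $\Phi^{-1}(C)$ to a point is $n$-connected.
As $C$ is contractible, so is the map to $C$.

\emph{Case (b) with $j=h$.}
It suffices to show that $G_i\hookrightarrow G_{i-1}\times W^{l_i}$ is $(l_i-1)$-connected for $i<h$.
Networks with biases and at least one hidden layer of arbitrary width interpolate any values on distinct points \cite[Theorem 5.1]{pinkus}.
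Hence membership in $G_i$ depends only on which pairs of samples layer $i$ separates, and separating more pairs preserves it.
The criterion is the same for all $i<h$.

Take a map $(D^k,\partial D^k)\to(G_{i-1}\times W^{l_i},G_i)$ with $k<l_i$.
Let $A(t)$ be the weight matrix of layer $i$.
For a pair $\pi$ of samples, let $\Delta_\pi(t)$ be the difference of their representations in layer $i-1$.
By compactness there is $\eta>0$ such that, at each $t$, it is enough for layer $i$ to separate the pairs with $|\Delta_\pi(t)|\ge\eta$.

For the ReLU, first raise all the biases of layer $i$ until all its preactivations are positive on $D^k$.
Separated pairs stay separated, so the boundary stays in $G_i$.
For either kind of activation, $\pi$ is now separated exactly when $A\Delta_\pi\ne0$.
Since $k<l_i$, there is a nowhere zero map $\psi\colon D^k\to\R^{l_i}$ arbitrarily close to $A\Delta_\pi$.
Move $A$ linearly to
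\[
A+\frac{(\psi-A\Delta_\pi)\Delta_\pi^\top}{\max\{|\Delta_\pi|^2,\eta^2\}} .
\]
This separates $\pi$ wherever $|\Delta_\pi|\ge\eta$.
Treat the pairs one at a time.
Small enough perturbations preserve the pairs already treated, the boundary condition and, for the ReLU, the positivity of the preactivations.
The final map lands in $G_i$.

\emph{Case (b) in general.}
By the previous case, the map from the first $j+1$ layers of parameters to the preactivations in $\R^{N\times l_{j+1}}$ is $n$-regular.
Up to products with identity maps, $\Phi$ is the composite of this map with the layer maps of Lemma~\ref{lem:layer} for $(m,m')=(l_i,l_{i+1})$, $j<i\le h$.
It is therefore $n$-regular.
\end{proof}

\subsection{Proof of Theorem \ref{thm:inv}}\label{proof:inv}
\begin{proof}
Using directions and coefficients, write $\Hc=P\times(S^{d-1})^{l_+}\times(\R^e)^{l_+}$, where $P$ is the product of the quadrics with $c_k\le0$.
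Let $\Phi_0(p)\in\Y$ be the contribution of those neurons, and let $C'=C+\Y^\perp$.
Apply Lemma~\ref{lem:key} with $F(p,u)=\sigma(Xu)$, taking for $\U_p$ the subspaces $E$ such that $\Phi_0(p)+E^e$ meets $C'$.
Conditions (i) and (ii) are clear, and (iii) holds because the features span $V$.
So $G\hookrightarrow P\times(S^{d-1})^{l_+}$ is $(l_+-N)$-connected.
Forgetting the $l_+$ coefficients gives homotopy equivalences $\Phi^{-1}(C)\cap\Hc\to G$ and $\Hc\to P\times(S^{d-1})^{l_+}$, by Lemma~\ref{lem:convex}.
They commute with the inclusions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:persist}}\label{proof:persist}
\begin{proof}
\emph{Detecting cycles.}
Let $\Omega\subseteq\R^l$ be the set of vectors whose numbers of positive and negative entries form a feasible pair.
Feasibility is monotone, so $\Omega$ is open.
The vector of coefficients defines a continuous map $\chi\colon\Phi^{-1}(C)\cap M\to\Omega$.

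Let $\mathcal E$ be the set of $\varepsilon\in\{+,-,0\}^l$ with $p$ pluses, $q$ minuses, $\varepsilon_1=+$ and $\varepsilon_2=-$.
Its size is the number in the statement.
The set $O_\varepsilon=\{b:\sign b=\varepsilon\}$ is a submanifold of $\Omega$ of codimension $k$, cooriented by the coordinates where $\varepsilon$ vanishes.
It is closed in $\Omega$, because $(p,q)$ is a corner.
The intersection number with $O_\varepsilon$ is therefore a homomorphism $H_k(\Omega)\to\mathbb Z$.

\emph{Building spheres.}
Take a network realizing the corner, with directions $u_1,\dots,u_{p+q}$ and coefficients $b_1,\dots,b_{p+q}$.
The coefficients are nonzero by minimality, and we order them so that $b_1>0>b_2$.
Given $\varepsilon\in\mathcal E$, place neurons $3,\dots,p+q$ in the positions $j\ge3$ with $\varepsilon_j\ne0$, matching the signs.
Let $B$ be the set of the other $k+2$ positions.
The set
\[
\Sigma=\Big\{\xi\in\R^B:\ \sum_j\xi_j^+=\sum_j\xi_j^-=1\Big\}
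\]
is an $\ell_1$-sphere in the hyperplane $\sum_j\xi_j=0$, so $\Sigma\cong S^k$.
With $\tau=1/(k+2)$, every $\xi\in\Sigma$ has an entry above $\tau$ and an entry below $-\tau$.
Put
\[
\mu_j(\xi)=\frac{(\xi_j-\tau)^+}{\sum_i(\xi_i-\tau)^+}.
\]
Choose a path $\gamma\colon\R\to S^{d-1}$ equal to $u_1$ on $[\tau,\infty)$ and to $u_2$ on $(-\infty,-\tau]$.
Give position $j\in B$ the direction $\gamma(\xi_j)$ and the coefficient $\mu_j(\xi)b_1+\mu_j(-\xi)b_2$; if $M=\Theta$, take all $|w_j|=1$.
The network computes the same function for all $\xi$, so this defines a map $g_\varepsilon\colon\Sigma\to\Phi^{-1}(C)\cap M$.
It is null-homotopic in $M$: multiply the coefficients by $s$, replace $\gamma(\xi_j)$ by $\gamma(s\xi_j)$, and let $s$ go to $0$.

\emph{Intersection numbers.}
Move the coordinates of $\chi\circ g_\varepsilon$ in $B$ linearly to $\xi$.
At least one stays positive and at least one stays negative, so the homotopy stays in $\Omega$.
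The resulting sphere meets $O_\varepsilon$ only at the point $\xi_1=1$, $\xi_2=-1$.
Near this point the $k$ coordinates in $B\setminus\{1,2\}$ form a chart of $\Sigma$, so the intersection number is $\pm1$.
The sphere misses $O_{\varepsilon'}$ for every other $\varepsilon'\in\mathcal E$, since the $p+q-2$ fixed nonzero coordinates determine $\varepsilon$.
The classes of the maps $g_\varepsilon$ are thus linearly independent.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{proof:sharp}
\begin{proof}
Theorem~\ref{thm:main} gives $\ob\ge l-N$.
On $\Phi^{-1}(C)$ the output matrix has rank $N$.
It therefore defines a map to the space of $N\times l$ matrices of rank $N$, which retracts onto the Stiefel manifold of $N$-frames in $\R^l$.

Realize a point of $C$ with $N$ neurons whose features are independent.
Their output vectors $b_1,\dots,b_N$ form a basis.
Split the first two neurons over a set $B$ of $l-N+2$ positions as in Appendix~\ref{proof:persist}, now with a path $\gamma$ between their incoming weights.
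This gives a sphere $\Sigma\cong S^{l-N}$ in $\Phi^{-1}(C)$.

In the basis $(b_i)$, the output matrix has rows $\mu(\xi)$, $\mu(-\xi)$ and $N-2$ fixed coordinate vectors.
Move the first two rows linearly to $\xi^+$ and $\xi^-$; their supports stay disjoint.
A fixed row operation turns them into $\xi$ and $\xi^++\xi^-$.
Now move the second row linearly to the indicator vector of $B$.
The rank stays $N$, because the second row has positive sum while $\xi$ has sum zero.

At the end, $N-1$ rows are fixed and the remaining one runs over a sphere in their orthogonal complement.
For $l>N$ this is the standard generator of $\pi_{l-N}$ of the Stiefel manifold, a group isomorphic to $\mathbb Z$ or $\mathbb Z/2$ \cite[\S25]{steenrod}.
For $l=N$ it consists of two matrices with determinants of opposite signs.
In both cases the sphere cannot be contracted.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sphere}}\label{proof:sphere}
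\begin{proof}
We apply three deformation retractions.
Let $X^\dagger$ be a right inverse of $X$.
First move each $w_k$ linearly to $X^\dagger\sigma(Xw_k)$, which preserves $\sigma(Xw_k)$.
Next move $|w_k|^2-a_k^2$ linearly to zero, keeping the direction, the sign and the product $|w_k||a_k|$ fixed.
This is continuous also where $w_k$ or $a_k$ vanishes, since each of $|w_k|,|a_k|$ stays between its initial value and their geometric mean.

The neurons are now parameterized homeomorphically by their contributions $v_k=a_k\sigma(Xw_k)\in\R^N_{\ge0}\cup\R^N_{\le0}$, subject to $\sum_kv_k=y$.
Let $t_k$ be the sum of the entries of $v_k$.
The $t_k$ take both signs because $y$ does.
Move $v_k$ linearly to
\[
\frac{t_k^+}{\sum_jt_j^+}\,y^+-\frac{t_k^-}{\sum_jt_j^-}\,y^- .
\]
Each $v_k$ stays in its orthant, and the sum stays equal to $y$.
The image is the set of $(\xi_k^+y^+-\xi_k^-y^-)_k$ with $\sum_k\xi_k^+=\sum_k\xi_k^-=1$, which is a sphere of dimension $l-2$.
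\end{proof}

\subsection{Proof of Theorem \ref{thm:cubic}}\label{proof:cubic}
The symbols $K_1,K_2,\dots$ denote absolute constants.
Let $\mathbb P$ be the law of one sample $(x,y)$, and let $\mathbb P_N$ be the empirical measure.
Put $\delta=K_1d\log d/N$, so that $\delta=O(1/\log d)$.
We use two standard estimates, which hold with probability tending to $1$.

First, the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{bbl} give
\begin{equation}\label{eq:vc}
\tfrac12\mathbb P(A)-\delta\le\mathbb P_N(A)\le2\mathbb P(A)+\delta
\end{equation}
for all intersections $A$ of at most six open or closed affine half-spaces of $\R^{d+1}$.
Indeed, these sets have at most $\exp(O(d\log d))$ traces on $2N$ points.

Second, for $r\le r'$, the singular values of an $r\times r'$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt{r'}$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{ds}.
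A union bound over all sets $J$ of rows gives
\begin{equation}\label{eq:op}
\|X\|\le2\sqrt N,\qquad\|X_J\|^2\le K_2(d+|J|\log d).
\end{equation}

\begin{proof}[Proof of (a)]
Assume \eqref{eq:vc} and \eqref{eq:op}.
Suppose that $f(x)=\sum_{k\le p}\sigma(w_k\cdot x)-\sigma(n_1\cdot x)-\sigma(n_2\cdot x)$ has the sign of $y_i$ at every $x_i$, where $n_1$ and $n_2$ may be zero.

\emph{Step 1: the negative neurons are almost opposite.}
No sample with $y<0$ lies in the cone $\{n_1\cdot x\le0,\ n_2\cdot x\le0\}$.
By \eqref{eq:vc}, this cone has probability at most $4\delta$.
So $n_1$ and $n_2$ are both nonzero, which is the first claim.
Put $u=n_1/|n_1|$ and $B=\{u\cdot x>0,\ n_2\cdot x>0\}$.
By symmetry $\mathbb P(B)\le4\delta$, so $\mathbb P_N(B)\le9\delta$.

Using $\sigma(t)=t+\sigma(-t)$, reverse each $w_k$ with $w_k\cdot u>0$.
On $\{u\cdot x>0\}\setminus B$ we can then write
\[
f(x)=\sum_{k\le p}g_k(x)-v\cdot x,\qquad g_k(x)=\sigma(z_k\cdot x-\alpha_k\,u\cdot x),\qquad z_k\perp u,\quad\alpha_k\ge0 .
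\]
All samples with $y<0$ in $\{u\cdot x>0,\ v\cdot x\le0\}$ must lie in $B$.
By \eqref{eq:vc}, this wedge has probability at most $40\delta$.
Hence $v\neq0$, and its angle with $u$ is at most $80\pi\delta$.
Rescale $f$ so that $v=u+v'$, with $v'\perp u$ and $|v'|\le300\delta$.
Put $R=12000\,\delta$ and $E=\{|v'\cdot x|\le3|v'|\}$.
Then $|v\cdot x-u\cdot x|\le R$ on $E$.

\emph{Step 2: tilted neurons are small.}
Call neuron $k$ \emph{tilted} if $|z_k|>R\alpha_k$, and let $T$ be the sum of $|z_k|$ over the tilted neurons.
Let
\[
Q=E\cap\{0<u\cdot x\le R,\ y<0\},\qquad Q_k=Q\cap\{z_k\cdot x\ge2|z_k|\}.
\]
At the samples in $Q\setminus B$ we have $\sum_kg_k<v\cdot x\le2R$.
For tilted $k$ we have $g_k\ge|z_k|$ on $Q_k$.

A standard normal variable $\zeta$ satisfies $\Pr(\zeta\ge2)-\Pr(|\zeta|>3)\ge0.02$.
Also, $u\cdot x$, $y$ and the pair $(v'\cdot x,z_k\cdot x)$ are independent.
So $\mathbb P(Q_k)\ge\frac R3\cdot\frac12\cdot0.02=R/300$.
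By \eqref{eq:vc},
\[
\mathbb P_N(Q_k\setminus B)\ge R/600-10\delta=R/1200,\qquad\mathbb P_N(Q)\le R.
\]
Summing over the samples in $Q\setminus B$ gives $TR/1200\le2R^2$, that is, $T\le2400R$.

\emph{Step 3: the other neurons reach few samples.}
The set $Q'=E\cap\{u\cdot x\ge1,\ y>0\}$ has probability at least $0.078$, so $\mathbb P_N(Q'\setminus B)\ge0.03$ for large $d$.
At these samples $\sum_kg_k>v\cdot x\ge1/2$.
The tilted neurons contribute at most $\sum_{k\text{ tilted}}|z_k\cdot x|$, whose empirical mean is at most $2T$ by \eqref{eq:op}.
This sum exceeds $1/2$ on a fraction at most $4T\le0.01$ of the samples.
So at least $0.02N$ samples with $u\cdot x\ge1$ activate a neuron that is not tilted.

Suppose that such a neuron is active on a nonempty set $J$ of these samples.
Then $z_k\neq0$ and $z_k\cdot x_i>\alpha_k\ge|z_k|/R$ for $i\in J$.
By \eqref{eq:op}, $|J|/R^2\le K_2(d+|J|\log d)$.
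Since $R^2\log d\to0$, we get $|J|\le2K_2dR^2$.
Therefore
\[
p\ \ge\ \frac{0.01\,N}{K_2\,dR^2}\ \ge\ \kappa\,\frac{N^3}{d^3\log^2d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Let $u$ be the first coordinate vector, and write $x_i=(\beta_i,z_i)\in\R\times\R^{d-1}$.
Put $\eta=d/(8N)$ and $S=\{i:|\beta_i|\le\eta\}$.
With probability tending to $1$, we have $|S|\le d/8$ and $0<|\beta_i|\le K_3\sqrt{\log d}$ for all $i$.
We condition on such values $\beta_i$.

Let $r=\lfloor\kappa_0d^3/(N^2\log^2d)\rfloor$, where $\kappa_0$ is a small constant.
Then $1\le r\le d/8$ if $\kappa\le\sqrt{\kappa_0}$.
Split the samples into $\lceil N/r\rceil$ blocks of size at most $r$.
For a block $J$, let $\Delta_J$ be the least-norm solution of
\[
z_i\cdot\Delta=-\beta_i\quad(i\in J),\qquad z_i\cdot\Delta=0\quad(i\in S\setminus J).
\]
There are at most $d/4$ equations.
The smallest singular value of the system is thus at least $\sqrt d/4$, except with probability $e^{-\Omega(d)}$.
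Hence $|\Delta_J|\le4K_3\sqrt{r\log d/d}$ for all blocks.
For $i\notin S\cup J$, the vector $z_i$ is independent of $\Delta_J$.
A union bound over these pairs $(i,J)$ gives
\[
|z_i\cdot\Delta_J|\le K_4\sqrt{r/d}\,\log d<\eta,
\]
provided that $\kappa_0$ is small enough.
So $x_i\cdot(1,\Delta_J)$ vanishes for $i\in J$, and has the strict sign of $\beta_i$ for $i\notin J$.

Now let $y\in\R^N$ be arbitrary.
Choose $t>0$ such that $g_i=y_i+t|\beta_i|\ge0$ for all $i$.
The samples of a block are independent, so there is $v_J$ with $x_i\cdot v_J=-\sign(\beta_i)g_i$ for $i\in J$.
Let $\omega_J$ be $v_J$ plus a multiple of $(1,\Delta_J)$ so large that $x_i\cdot\omega_J$ has the sign of $\beta_i$ outside $J$.
Let $\Lambda$ be the diagonal matrix with entries $\mathbf 1_{\beta_i>0}$, and let $g_J$ agree with $g$ on $J$ and vanish elsewhere.
Then
\[
\sigma(X\omega_J)=\Lambda X\omega_J+g_J .
\]
Put $\omega=\sum_J\omega_J$, and take $t'>0$ so large that $X(t'u+\omega)$ has the signs of $Xu$.
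We obtain
\[
\sum_J\sigma(X\omega_J)+\sigma(t'Xu)-\sigma\big(X((t+t')u+\omega)\big)-\sigma(-tXu)=g-t|Xu|=y,
\]
with the absolute value taken entrywise.
This network has two negative neurons and $\lceil N/r\rceil+1\le K(N/d)^3\log^2d$ positive ones.
\end{proof}

\end{document}
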